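# A Short Proof of Density Ordering for Centrality Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

A measure of centrality for complex data is easier to interpret when it agrees with the probability density wherever a density exists. Zhou, Zhou and Müller showed that their centrality scores (C-scores) have this property asymptotically, for Euclidean data with a continuous density and a finite mean. We give a short, elementary proof of their theorem. Fubini's theorem expresses the score through the empirical distance profile, the triangle inequality cancels the contribution of distant observations, and one application of dominated convergence completes the argument. No asymptotics for order statistics are needed. The proof covers the full range of tuning parameters in the original theorem, removes its moment assumption, and applies in any metric space under a small-ball condition at the two points being compared.

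## 1 Introduction

Networks, probability distributions and other complex data often come with a metric and little further structure, so that typical observations must be recognized from distances alone. A useful tool for this purpose is the distance profile of a point, which is the distribution of its distance to a random observation [Dubey et al., 2024]. Zhou et al. [2026] built C-scores from exponentially weighted transports between such profiles. Their main result, Theorem 2 of that paper, says that in Euclidean space the empirical C-score orders two fixed points as the density does, with probability tending to one.

The original proof, which is the only one known to us, treats the score as a weighted sum of nearest neighbor distances. It splits the neighbors into three ranges, approximates the distances uniformly over the middle range, and evaluates a Riemann sum. We integrate over radii instead of neighbor ranks. At each radius the integrand is a function of a single binomial count, and its expectation is explicit. We also compare the two points before passing to the limit. All large radii can then be discarded for every sample, which is why the moment assumption disappears.

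Related statistics include the nearest neighbor density estimate [Loftsgaarden and Quesenberry, 1965], its weighted versions [Biau et al., 2011, Cai et al., 2025], and the distance to a measure [Chazal et al., 2011]. These use the first $k$ neighbors, whereas the C-score gives positive weight to every observation. The devices that we combine have precedents. Rewriting a linear combination of order statistics through the empirical distribution function is classical [Shorack and Wellner, 1986, Norvaiša, 1994]. Closest to our setting, Chazal et al. [2016] study the distance to a measure by passing from the quantile process to the empirical process. Our use of the triangle inequality is a form of the Lipschitz property of distance quantiles [Chazal et al., 2011]. Integrating an exponential bound over rescaled radii is a standard way to control nearest neighbor distances; see, for example, Penrose and Yukich [2009]. None of the results of these papers is assumed below.

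Section 2 sets out the small-ball condition, and Section 3 states the ordering theorem and explains the role of the moment assumption. Sections 4 and 5 discuss the scope of the argument. Complete proofs are in Appendix A, and Appendix B compares the new proof with the original one.

## 2 Distance profiles and small-ball probabilities

Let $X, X_1,\ldots,X_m$ be i.i.d. Borel random elements of a metric space $(\mathcal M,d)$. The distance profile of $\omega\in\mathcal M$ and its empirical version are

$$
F_\omega(t)=\mathbb P\{d(\omega,X)\le t\},\qquad 
\hat F_\omega(t)=\frac1m\sum_{i=1}^m \mathbf 1_{\{d(\omega,X_i)\le t\}},\qquad t\ge 0 .
$$

Thus $m\hat F_\omega(t)$ is binomial with parameters $m$ and $F_\omega(t)$. For $0<u\le 1$, write $\hat F_\omega^{-1}(u)=\inf\{t\ge0:\hat F_\omega(t)\ge u\}$.

Our only distributional assumption is that, at the points of interest, there is a finite limit

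$$
a(\omega)=\lim_{t\downarrow0}\frac{F_\omega(t)}{t^{p}} \tag{1}
$$

for a given exponent $p>0$. In the following examples, $v_p$ is the volume of the unit ball of $\mathbb R^p$.

**Example 1** (Euclidean data). *Suppose $X$ has a density $f$ on $\mathbb R^p$. Then $F_\omega(t)/(v_pt^p)$ is the average of $f$ over the ball of radius $t$ about $\omega$. If $f$ is continuous at $\omega$, this average tends to $f(\omega)$, so (1) holds with $a(\omega)=v_pf(\omega)$. The same is true at every Lebesgue point of $f$.*

**Example 2** (Data on manifolds). *Let $\mathcal M$ be a smooth $p$-dimensional Riemannian manifold without boundary, and let $X$ have a continuous density $f$ with respect to volume. A geodesic ball of radius $t$ about $\omega$ has volume $v_pt^p\{1+o(1)\}$, so again $a(\omega)=v_pf(\omega)$. Zhou et al. [2026] observed that their proof uses the geometry only through this expansion, and so extends to manifolds under a first moment condition.*

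## 3 Centrality scores and density ordering for random objects

For a strictly increasing function $g$ and a tuning parameter $\tau>0$, the empirical C-score of Zhou et al. [2026] is

$$
\hat R_\tau(\omega)=g\left(\frac1m\sum_{i=1}^m\int_0^1\left\{\hat F_{X_i}^{-1}(u)-\hat F_\omega^{-1}(u)\right\}e^{-\tau u}\,\mathrm du\right).
$$

As they note, it depends on $\omega$ only through $\hat J_\tau(\omega)=\int_0^1\hat F_\omega^{-1}(u)e^{-\tau u}\,\mathrm du$, and

$$
\hat R_\tau(\omega_1)>\hat R_\tau(\omega_2)\iff \hat J_\tau(\omega_2)-\hat J_\tau(\omega_1)>0. \tag{2}
$$

We consider deterministic sequences $\tau=\tau_m$ such that

$$
\tau_m\to\infty\quad\text{and}\quad \tau_m/m\to0\qquad\text{as } m\to\infty. \tag{3}
$$

**Theorem 1.** *Assume (3). Let $\omega_1,\omega_2\in\mathcal M$ be fixed points at which (1) holds with the same exponent $p$ and with $a(\omega_1)>a(\omega_2)>0$. Then*

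$$
\mathbb P\left(\hat R_{\tau_m}(\omega_1)>\hat R_{\tau_m}(\omega_2)\right)\to1 .
$$

*In particular, this conclusion holds whenever $X$ has a continuous density $f$ on $\mathbb R^p$ and $f(\omega_1)>f(\omega_2)>0$.*

The last sentence is Theorem 2 of Zhou et al. [2026], with the hypothesis $\mathbb E\|X\|<\infty$ removed. It therefore also covers heavy-tailed laws such as the Cauchy distribution.

The proof starts from the identity

$$
\tau\hat J_\tau(\omega)=\int_0^\infty\left\{e^{-\tau\hat F_\omega(t)}-e^{-\tau}\right\}\mathrm dt. \tag{4}
$$

On the scale $t=s\tau^{-1/p}$, the exponent $\tau\hat F_\omega(t)$ converges to $a(\omega)s^p$. A larger value of $a(\omega)$ thus makes the integrand decay faster.

Zhou et al. [2026] obtain the ordering by finding the limit of the rescaled $\hat J_\tau(\omega)$ at each point separately. The next result recovers that limit and shows that their moment assumption is necessary for it. It is not used in the proof of Theorem 1.

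**Proposition 1.** *Let (1) hold at $\omega$ with $a(\omega)>0$. The convergence*

$$
\tau_m^{1+1/p}\hat J_{\tau_m}(\omega)\xrightarrow{\ \mathbb P\ }\Gamma(1+1/p)\,a(\omega)^{-1/p}
$$

*holds for every sequence satisfying (3) if and only if $\mathbb E\,d(\omega,X)<\infty$.*

Heavy tails can therefore destroy the individual limits while leaving the ordering intact.

## 4 Limitations

Like the original theorem, Theorem 1 concerns two fixed points and a deterministic tuning sequence. It provides no rate of convergence and no uniformity in the points, and it does not cover a data-driven choice of $\tau$. Condition (1) with a positive limit describes finite local dimension and will typically fail for infinite-dimensional data.

## 5 Concluding remarks

Identity (4) also gives the C-score a direct interpretation. Draw a Poisson$(\tau)$ number of points from the sample, with replacement. Given the data, the integrand in (4) is the probability that this resample is nonempty and misses the closed ball of radius $t$ about $\omega$. Hence $\tau\hat J_\tau(\omega)$ is the expected distance from $\omega$ to the nearest resampled point, counted as zero for an empty resample. C-scores thus rank points by a bagged nearest neighbor distance, in the spirit of the bagged classifiers studied by Hall and Samworth [2005]. Condition (3) asks that the resample be large, yet a vanishing fraction of the data.

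## A Proofs for Section 3

Throughout, we write $\tau=\tau_m$ and take $m$ large enough that $0<\tau\le m$. The probabilistic part of the argument is the following lemma.

**Lemma 1.** *Assume (3), and let (1) hold at $\omega$ with $a=a(\omega)>0$. For every fixed $T>0$,*

$$
\tau^{1/p}\int_0^T e^{-\tau\hat F_\omega(t)}\,\mathrm dt\xrightarrow{\ \mathbb P\ }\int_0^\infty e^{-as^p}\,\mathrm ds .
$$

*Proof.* After the substitution $t=s\tau^{-1/p}$, the left side is $\int_0^\infty Y_m(s)\,\mathrm ds$, where

$$
Y_m(s)=e^{-Z_m(s)}\,\mathbf 1_{\{s\le T\tau^{1/p}\}},\qquad Z_m(s)=\tau\hat F_\omega(s\tau^{-1/p}).
$$

Fix $s>0$ and put $q=F_\omega(s\tau^{-1/p})$, so that $Z_m(s)$ is $\tau/m$ times a $\mathrm{Bin}(m,q)$ variable. Its mean $\tau q$ tends to $as^p$ by (1), and its variance is at most $(\tau/m)\,\tau q\to0$. Since $e^{-x}$ is 1-Lipschitz on $[0,\infty)$ and the indicator is eventually one, $\mathbb E|Y_m(s)-e^{-as^p}|\to0$.

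Because $a>0$ and $F_\omega$ is nondecreasing, there is a $c>0$ with $F_\omega(t)\ge ct^p$ on $[0,T]$. Using $1-e^{-x}\ge x/2$ on $[0,1]$, we find for $s\le T\tau^{1/p}$ that

$$
\mathbb E\,Y_m(s)=\left\{1-q\left(1-e^{-\tau/m}\right)\right\}^m\le e^{-\tau q/2}\le e^{-cs^p/2}.
$$

For larger $s$ we have $Y_m(s)=0$. Dominated convergence, with majorant $e^{-cs^p/2}+e^{-as^p}$, now gives

$$
\mathbb E\left|\int_0^\infty Y_m(s)\,\mathrm ds-\int_0^\infty e^{-as^p}\,\mathrm ds\right|
\le\int_0^\infty\mathbb E\left|Y_m(s)-e^{-as^p}\right|\mathrm ds\to0. \qquad\square
$$

*Proof of Theorem 1.* We have $\hat F_\omega^{-1}(u)>t$ exactly when $u>\hat F_\omega(t)$. By Fubini's theorem,

$$
\tau\hat J_\tau(\omega)=\int_0^\infty\int_{\hat F_\omega(t)}^1\tau e^{-\tau u}\,\mathrm du\,\mathrm dt=\int_0^\infty\left\{e^{-\tau\hat F_\omega(t)}-e^{-\tau}\right\}\mathrm dt ,
$$

which is (4). The integral is finite because its integrand vanishes for $t\ge\max_i d(\omega,X_i)$.

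Let $L=d(\omega_1,\omega_2)$. The triangle inequality gives $\hat F_{\omega_2}(t)\le\hat F_{\omega_1}(t+L)$ for all $t\ge0$. So the part of (4) over $[1,\infty)$ for $\omega_2$ is at least the part over $[1+L,\infty)$ for $\omega_1$. Discarding these two parts, and then the net constant $Le^{-\tau}\ge0$, we obtain for every sample

$$
\tau\left\{\hat J_\tau(\omega_2)-\hat J_\tau(\omega_1)\right\}\ \ge\ \int_0^1e^{-\tau\hat F_{\omega_2}(t)}\,\mathrm dt-\int_0^{1+L}e^{-\tau\hat F_{\omega_1}(t)}\,\mathrm dt. \tag{5}
$$

By Lemma 1, the right side multiplied by $\tau^{1/p}$ converges in probability to

$$
\int_0^\infty\left\{e^{-a(\omega_2)s^p}-e^{-a(\omega_1)s^p}\right\}\mathrm ds>0 .
$$

The left side of (5) is therefore positive with probability tending to one, and (2) gives the claim. The Euclidean statement follows from Example 1. $\square$

*Proof of Proposition 1.* Put

$$
\bar D_m=\frac1m\sum_{i=1}^m d(\omega,X_i)=\int_0^\infty\{1-\hat F_\omega(t)\}\,\mathrm dt=\int_0^1\hat F_\omega^{-1}(u)\,\mathrm du .
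$$

Suppose first that $\mathbb E\,d(\omega,X)<\infty$. Multiply (4) by $\tau^{1/p}$ and split the integral at $t=1$. By Lemma 1 and $\tau^{1/p}e^{-\tau}\to0$, the first part converges in probability to

$$
\int_0^\infty e^{-a(\omega)s^p}\,\mathrm ds=\Gamma(1+1/p)\,a(\omega)^{-1/p}.
$$

Since $0\le e^{-\tau x}-e^{-\tau}\le\tau e^{-\tau x}(1-x)$ for $x\in[0,1]$, the second part lies between zero and $\tau^{1+1/p}e^{-\tau\hat F_\omega(1)}\bar D_m$. By the strong law of large numbers, $\bar D_m$ has a finite limit and $\hat F_\omega(1)\to F_\omega(1)>0$ almost surely. The second part therefore tends to zero.

Suppose now that $\mathbb E\,d(\omega,X)=\infty$. Then $\bar D_m\to\infty$ almost surely, so there are constants $b_m\to\infty$ with $b_m\le m$ and $\mathbb P(\bar D_m\ge b_m)\to1$. The sequence $\tau_m=\frac12\log b_m$ satisfies (3). For this sequence,

$$
\hat J_{\tau_m}(\omega)\ge e^{-\tau_m}\bar D_m\ge b_m^{1/2}
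$$

with probability tending to one, and the stated convergence fails. $\square$

## B Comparison with the original proof

Both proofs use the reduction (2) and the small-ball limit in Example 1. Table 1 lists what each needs in addition. In the first column of arguments, $k_0=\lfloor(m/\tau)^{1/2}\rfloor$ and $K\asymp(m/\tau)\log\tau$ are the two cutoffs chosen by Zhou et al. [2026].

Table 1: Ingredients of the two proofs of density ordering.

| Task | Zhou et al. [2026] | Appendix A |
|---|---|---|
| Representing the score | Sum over order statistics, with an asymptotic expansion of the weights | Exact identity (4) |
| Closest observations | Separate estimate for ranks below $k_0$ | No separate step |
| Sampling error | Two-sided Chernoff bounds for order statistics, made uniform between $k_0$ and $K$ by a union bound | Mean, variance and Laplace transform of one binomial variable |
| Distant observations | Tail estimate for ranks above $K$, using $\mathbb E\Vert X\Vert<\infty$ | Triangle inequality, with no assumption |
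| Passing to the limit | Riemann sums over a growing interval | Dominated convergence |
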